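# A Counting Proof That Optimal Classification Trees Are Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification system should order its questions so that the expected cost of identifying a case is as small as possible. This paper gives a short proof of the known theorem that finding the best strategy is NP-hard. When each property belongs to at most three classes, the total number of questions a strategy asks is a sum of distinct cells of an addition table. A strategy can use the cheapest cells precisely when an exact cover exists. The proof needs no recurrence, no specially chosen probabilities and no error estimate.

## INTRODUCTION

Designers of diagnostic systems usually choose the next question by a heuristic, and they justify doing so by the NP-hardness of choosing optimally. A fact used this often deserves a proof that can be checked at a glance. This paper gives such a proof of Theorem 1 of (Qiu, Cox and Davis 1992). The hard instances have three features:

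o *Equal costs:* Every question costs one unit.

o *Equal probabilities:* All classes are equally likely. In the instances of Qiu, Cox and Davis, one class carries nearly all the probability.

o *Rare properties:* Each property belongs to at most three classes.

Hardness for such instances is due to (Hyafil and Rivest 1976), and the reduction used here is a variant of theirs. The contribution is its analysis, which comes down to one identity and a count of the small entries in a table.

## 1. PROBLEM FORMULATION

A *classification system* is a triple $(A,p,c)$. Here $A$ is an $M\times N$ matrix of zeros and ones with distinct rows. The rows are classes and the columns are properties, and we identify each column with the set of classes having that property. The vector $p$ lists the prior probabilities of the classes, and $c$ lists the costs of inspecting the columns. (Qiu, Cox and Davis also allow blank entries. None are needed here, so the result covers their model.)

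A *classification tree* is a rooted binary tree with a column at each nonterminal node. A case starts at the root, turning right when it has the inspected property and left otherwise. Different classes must reach different terminal nodes. An inspection that sends all the classes reaching it in the same direction can be deleted at no loss, so we assume there are none. Terminal nodes then correspond one-to-one to classes.

The *expected cost* of a tree is the average, under $p$, of the cost of the inspections that a class undergoes. A tree is *optimal* if it minimizes this quantity. With unit costs and equal probabilities, the expected cost of a tree $T$ is $D(T)/M$, where $D(T)$ is the sum of the depths of its terminal nodes.

For example, take ten classes $1,\dots,6,w,x,y,z$. Let the columns be $\{1,2,3\}$, $\{3,4,5\}$, $\{4,5,6\}$ and all sets of one or two classes. The tree in Figure 1 has $D(T)=35$.

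```
{1,2,3} --present-->  1, 2, 3    at depths 2, 3, 3
   | absent
{4,5,6} --present-->  4, 5, 6    at depths 3, 4, 4
   | absent
 {w,x}  --present-->  w, x       at depths 4, 4
   | absent
  {y}   --present-->  y          at depth 4
   | absent
   z                             at depth 4
```

Figure 1. The leftmost path of a tree. Each group that leaves the path is resolved by one-class columns.

## 2. THE DIFFICULTY OF EXACT SOLUTIONS

### 2.1 The Hardness Theorem

*Theorem 1: It is NP-hard to find an optimal classification tree for a system $(A,p,c)$. This remains true when all costs are 1, all classes are equally likely, and every column of $A$ has at most three ones.*

*Proof:* The complete argument, a reduction from exact cover by 3-sets, is in the appendix.

Table 1 illustrates the idea. In Figure 1, groups of sizes 3, 3, 2, 1 leave the leftmost path. Take that many cells from the tops of successive columns of the table. Their sum is 35, which is $D(T)$. The appendix shows that this rule gives $D(T)$ for every tree, so every tree for the example pays for nine distinct cells. The tree in Figure 1 pays for the nine cheapest, and is therefore optimal. It can do so because its first two inspections partition $\{1,\dots,6\}$.

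**Table 1: The Values $i+j$, with the Cells Used by Figure 1 in Bold**

| | $i=1$ | $i=2$ | $i=3$ | $i=4$ | $i=5$ | … |
|---|---|---|---|---|---|---|
| $j=1$ | **2** | **3** | **4** | **5** | 6 | … |
| $j=2$ | **3** | **4** | **5** | 6 | 7 | … |
| $j=3$ | **4** | **5** | 6 | 7 | 8 | … |

### 2.2 Comparison with Earlier Proofs

The closest proof is that of (Hyafil and Rivest 1976), summarized here from memory. The plan of padding an exact cover instance with extra classes and small tests, so that an optimal tree displays a cover along one path, is theirs. They find the shape of an optimal tree by studying the recurrence

$$f(m)=m+\min_{1\le s\le 3}\,[f(s)+f(m-s)].$$

This requires computing initial values and showing that $s=3$ is the best choice for all larger $m$. Identity (1) in the appendix removes that whole step. It gives the lower bound and its equality case together, with no induction.

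The proof of (Qiu, Cox and Davis 1992) starts from set covering and adds a very probable all-zero row, whose path in any tree is a cover. The expected cost only approximates the length of that path. One must therefore bound the contribution of the other rows on both sides, choose the prior so that this error is worth less than one inspection, and compare an optimal tree with a hypothetical better cover. (The error vanishes if the other rows get probability zero, but that says nothing about systems in which every class can occur.) That proof is also short. The present one replaces its three steps by an exact count, and reaches the stronger conclusion with equal probabilities.

Later reductions from set cover and min-sum set cover show that even approximation is hard (Chakaravarthy et al. 2007; see also Li, Liang and Mussmann 2019). They rest on deep inapproximability theorems, and their conclusions are not reproved here. The part $\sum_i i\,s_i$ of identity (1) is the min-sum set cover objective of (Feige, Lovász and Tetali 2004). We know of no earlier use of the full identity.

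## 3. CONCLUSIONS

With equal costs, equal probabilities and at most three classes per property, the cost of a classification tree can be read from an addition table. NP-hardness follows by asking whether the cheapest cells can all be used. The only outside fact required is the NP-completeness of the problem from which the reduction starts.

## Appendix: Proof of Theorem 1

The following problem, *exact cover by 3-sets*, is NP-complete (Garey and Johnson 1979, problem SP2):

*Given a set $S$ of $3q$ elements and a collection $F$ of three-element subsets of $S$, do some $q$ members of $F$ partition $S$?*

Take as classes the elements of $S$ and four new elements $w,x,y,z$. Take as columns the members of $F$ and all sets of one or two classes. Use unit costs and equal probabilities. The rows are distinct, and the construction takes polynomial time.

In any tree $T$, exactly one class always turns left. Let $s_i\in\{1,2,3\}$ be the number of classes that turn right at the $i$th inspection on its path, for $i=1,\dots,k$. Then $s_1+\dots+s_k=3q+3$. According as $s_i$ is 1, 2 or 3, these classes end at depths

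$$(i),\qquad (i+1,\ i+1),\qquad\text{or}\qquad (i+1,\ i+2,\ i+2).$$

The class that always turns left has depth $k$. Account for it by adding 1 to the last entry of each of the $k$ lists. The $i$th list becomes $(i+1,\dots,i+s_i)$, so

$$D(T)=\sum_{i=1}^{k}\ \sum_{j=1}^{s_i}\,(i+j). \tag{1}$$

Thus $D(T)$ is the sum of $i+j$ over $3q+3$ distinct cells $(i,j)$ with $i\ge1$ and $1\le j\le3$. Exactly $(q+2)+(q+1)+q=3q+3$ such cells have $i+j\le q+3$, and all other cells have larger values. Let $K$ be the total value of these cheapest cells. Then $D(T)\ge K$, with equality if and only if $T$ uses exactly these cells, that is,

$$(s_1,\dots,s_k)=(\underbrace{3,\dots,3}_{q},\,2,\,1). \tag{2}$$

If (2) holds, each of the first $q$ columns on the path contains three classes that lie in no earlier one. These columns are therefore disjoint members of $F$, and they partition $S$. Conversely, suppose $q$ members of $F$ partition $S$. Inspect them along the leftmost path, followed by $\{w,x\}$ and $\{y\}$, and complete the right subtrees with one-class columns. This tree satisfies (2).

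Hence an exact cover exists if and only if an optimal tree has $D(T)=K$, which can be checked from that tree in polynomial time. ◇
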